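\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\gmin}{\gamma_{\min}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Operator Error Bounds for Streaming Operator Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Operator Inference (OpInf) fits a reduced dynamical model to snapshots that have been
compressed by a singular value decomposition (SVD). Its streaming version, due to Koike,
Mohan, Henry de Frahan, Bessac, and Qian, uses an approximate SVD, and two theorems bound the
resulting error in the learned operators. Their original proofs treat the two cases separately
and rely on Wedin's perturbation theorem for pseudoinverses and on norm theorems for Kronecker
and Hadamard products. We prove both theorems by one elementary argument. The regularized
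least-squares problem is written as a square linear system in which the data matrix appears
only in the skew-symmetric part, and the batch and streaming systems are subtracted. The data
perturbation is then estimated one snapshot at a time. The proof is self-contained and recovers
every inequality of the two theorems. It also removes a factor $\sqrt2$ from both, and removes
the explicit dependence of one bound on the state dimension, the number of snapshots, and the
inputs.
\end{abstract}

\begin{keyword}
model reduction \sep operator inference \sep streaming SVD \sep Tikhonov regularization
\sep perturbation bounds
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Reduced models make it affordable to simulate a large dynamical system many times, as design,
control, and uncertainty quantification require. Operator Inference (OpInf)~\cite{PW} builds
such a model from data alone. It compresses the state snapshots with a truncated singular value
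decomposition (SVD), then fits polynomial operators to the compressed data by least squares
(LS), usually with a Tikhonov penalty~\cite{MHW}.

For data sets that do not fit in memory, Koike, Mohan, Henry de Frahan, Bessac, and
Qian~\cite{Koike} introduced Streaming OpInf, which takes its SVD from an
incremental~\cite{Baker} or sketching~\cite{Tropp} algorithm. Its \emph{projection} paradigms
compress the snapshots with the approximate left singular vectors. Its \emph{reformulation}
paradigms read the compressed snapshots off the approximate singular values and right singular
vectors. The main theoretical result of that work is a pair of theorems, one for each family,
that bound the distance between the streaming and batch operators~\cite[Sec.~3.3.1]{Koike}.

However, the proof in~\cite[App.~C]{Koike}, which is the only one we know of, uses more
machinery than the result needs. It treats the regularized problem as a general LS problem and
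invokes Wedin's theorem on pseudoinverses~\cite{Wedin}. It then analyzes the two families
separately, in one case through a data matrix containing all quadratic monomials of the full
state. Our contributions are as follows:
\begin{enumerate}
  \item We replace the pseudoinverse theory by the subtraction of two square linear systems.
  \item We prove both theorems at once, by a single estimate on the reduced snapshots. The only
  norm property of Kronecker products that we need is $\|a\otimes b\|_2=\|a\|_2\|b\|_2$ for
  vectors.
  \item We obtain smaller constants with no additional argument. With these constants, the two
  operator bounds are instances of one formula.
\end{enumerate}

The linear system that we use is classical. Bj\"orck~\cite{Bjorck} analyzed LS problems through
an augmented system for the residual and the solution, and Saunders~\cite{Saunders} studied its
scaled form for regularized problems. Gill, Saunders, and Shinnerl~\cite{GSS} used the change of
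sign that makes such a matrix unsymmetric and positive definite. We claim no novelty for these
devices, of which our perturbation lemma is a direct consequence. From~\cite{Koike} we keep the
plan of passing from data errors to operator errors, the estimates of the right-hand side, and
the add-and-subtract splittings of the SVD factors and of the quadratic term.

Other related work includes perturbation bounds and condition numbers for Tikhonov
regularization~\cite{Hansen,Chu}, and error estimates for linear inverse problems solved with a
randomized SVD~\cite{ItoJin}. For OpInf, the effect of random noise on the learned operators is
studied in~\cite{Uy}. Our proof uses none of these results.

Section~\ref{sec:bg} fixes the notation and assumptions. Section~\ref{sec:error} states the
bounds and compares the two proofs, and Section~\ref{sec:conclusion} concludes. The complete
proof is in Appendix~\ref{app:proof}.

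\section{Background}\label{sec:bg}

We describe the batch problem in Section~\ref{sec:bg:opinf} and its streaming approximations in
Section~\ref{sec:bg:stream}. The setting is that of~\cite{Koike}. We write $\|\cdot\|_2$ for the
Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{The Operator Inference Problem}\label{sec:bg:opinf}

Let $X\in\R^{n\times K}$ be a nonzero snapshot matrix with singular values
$\sigma_1\ge\sigma_2\ge\cdots$, and let $U=[u_1,\dots,u_K]\in\R^{m\times K}$ hold the inputs.
Fix $r\le\min\{n,K\}$, and let $V_r\Sigma_rW_r^\top$ be a rank-$r$ truncated SVD of $X$. The
reduced snapshots are the columns of
\begin{equation}\label{eq:Y}
  Y=[y_1,\dots,y_K]=V_r^\top X=\Sigma_rW_r^\top\in\R^{r\times K}.
\end{equation}
Time derivatives are given by finite differences, $\dot X=X\Delta_K$. Here
$\Delta_K\in\R^{K\times K'}$ has one column for each of $K'\le K$ distinct time indices
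$k_1,\dots,k_{K'}$. With $d=r+r^2+m+1$, the data matrix $D\in\R^{K'\times d}$ and the
right-hand side $R\in\R^{K'\times r}$ are
\begin{equation}\label{eq:DR}
  D(i,:)=\bigl[\,y_{k_i}^\top,\ (y_{k_i}\otimes y_{k_i})^\top,\ u_{k_i}^\top,\ 1\,\bigr],
  \qquad R=(Y\Delta_K)^\top .
\end{equation}
Let $\Gamma\in\R^{d\times d}$ be symmetric positive definite with smallest eigenvalue $\gmin$.
This includes the positive diagonal matrices assumed in the theorems of~\cite{Koike}. The batch
operator is
\begin{equation}\label{eq:O}
  O=\begin{bmatrix}D\\ \Gamma^{1/2}\end{bmatrix}^{\dagger}\begin{bmatrix}R\\0\end{bmatrix}
   =(D^\top D+\Gamma)^{-1}D^\top R\in\R^{d\times r},
\end{equation}
the minimizer of $\|R-DO\|_F^2+\|\Gamma^{1/2}O\|_F^2$.

\subsection{Streaming Paradigms}\label{sec:bg:stream}

A streaming SVD produces an approximation $\wt X$ of $X$. Let $\wt V_r,\wt\Sigma_r,\wt W_r$ be
its leading $r$ SVD factors, so that $\wt V_r$ and $\wt W_r$ have orthonormal columns and
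$\wt\Sigma_r$ has diagonal $\wt\sigma_1\ge\dots\ge\wt\sigma_r\ge0$. The errors are measured by
\begin{equation*}
  \|X-\wt X\|_2\le\varepsilon,\qquad
  \tau_v=\|V_r-\wt V_r\|_F,\qquad
  \tau_w=\|W_r-\wt W_r\|_F .
\end{equation*}
The two families of paradigms approximate the two expressions for $Y$ in~\eqref{eq:Y}:
\begin{equation}\label{eq:Yt}
  \wt Y=\begin{cases}
    \wt V_r^\top X & \text{(projection: iSVD-Project-LS/RLS)},\\[2pt]
    \wt\Sigma_r\wt W_r^\top & \text{(reformulation: iSVD-LS/RLS)}.
  \end{cases}
\end{equation}
In both cases, $\wt D$, $\wt R$, and the streaming operator $\wt O$ are defined
by~\eqref{eq:DR} and~\eqref{eq:O} with $\wt Y$ in place of $Y$. We set
\begin{equation*}
  E_D=\wt D-D,\qquad E_R=\wt R-R .
\end{equation*}
As in~\cite{Koike}, the theorems concern the exact solution $\wt O$. Batch LS and recursive
least squares (RLS) both return this matrix in exact arithmetic once all rows are processed.

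\section{Operator Error Bounds for Streaming Operator Inference}\label{sec:error}

Section~\ref{sec:error:svd} states the results, and Section~\ref{sec:error:compare} describes
what changes in their proof.

\subsection{Errors from Streaming SVD}\label{sec:error:svd}

We begin with a bound that holds for any two regularized LS problems with the same penalty. It
requires no rank condition and no smallness of the perturbations.

\begin{lemma}[Regularized operator perturbation bound]\label{lem:pert}
Let $D,\wt D\in\R^{K'\times d}$ and $R,\wt R\in\R^{K'\times r}$ be arbitrary, with
$E_D=\wt D-D$ and $E_R=\wt R-R$. The corresponding solutions~\eqref{eq:O} satisfy
\begin{equation}\label{eq:pert}
  \|O-\wt O\|_F\le\frac{\|E_R\|_F}{\sqrt{\gmin}}+\frac{\|E_D\|_2\,\|\wt R\|_F}{\gmin}.
\end{equation}
\end{lemma}

The next two theorems are those of~\cite{Koike}, each with a sharpening added as its last
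sentence. The original constants are $\alpha=\sqrt2$ for $K\ne d$, $\alpha=1$ for $K=d$, and
\begin{equation*}
  \beta_1=2\bigl(\sigma_1^4+\sigma_1^2+\eta^2+K\bigr)^{1/2}\sqrt{\min\{n,K\}},\qquad
  \beta_2=\sqrt r\,(\sigma_1+\varepsilon)\sqrt{1+(2\sigma_1+\varepsilon)^2},
\end{equation*}
where $\eta=\|U\|_2$. We also write $\beta_0=\sqrt r\,\sigma_1\sqrt{1+4\sigma_1^2}$ for the
value of $\beta_2$ at $\varepsilon=0$.

\begin{theorem}[Projection paradigms]\label{thm:proj}
In the setting of Section~\ref{sec:bg}, let $\wt Y=\wt V_r^\top X$. Then
\begin{equation}\label{eq:proj-data}
  \|E_D\|_2\le\frac{\beta_1}{\sqrt{\min\{n,K\}}}\,\tau_v,\qquad
  \|E_R\|_F\le\sigma_1\|\Delta_K\|_2\,\tau_v,
\end{equation}
and
\begin{equation}\label{eq:proj-op}
  \|O-\wt O\|_F\le\frac{\sigma_1\|\Delta_K\|_2}{\sqrt{\gmin}}\,\tau_v
  \Bigl(1+\frac{\alpha\beta_1}{\sqrt{\gmin}}\Bigr).
\end{equation}
Moreover, $\alpha\beta_1$ may be replaced in~\eqref{eq:proj-op} by $\beta_0$, which is at most
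$\beta_1\sqrt{r/\min\{n,K\}}$.
\end{theorem}

\begin{theorem}[Reformulation paradigms]\label{thm:ref}
In the setting of Section~\ref{sec:bg}, let $\wt Y=\wt\Sigma_r\wt W_r^\top$. Then
\begin{equation}\label{eq:ref-data}
  \|E_D\|_2\le\frac{\sigma_1\beta_2}{\sqrt r\,(\sigma_1+\varepsilon)}\,\tau_w
    +\frac{\beta_2}{\sigma_1+\varepsilon}\,\varepsilon,\qquad
  \|E_R\|_F\le\sigma_1\|\Delta_K\|_2\,\tau_w+\sqrt r\,\|\Delta_K\|_2\,\varepsilon,
\end{equation}
and
\begin{equation}\label{eq:ref-op}
  \|O-\wt O\|_F\le\frac{\sigma_1\|\Delta_K\|_2}{\sqrt{\gmin}}\,\tau_w
  \Bigl(1+\frac{\alpha\beta_2}{\sqrt{\gmin}}\Bigr)
  +\frac{(\alpha\beta_2+\sqrt{\gmin})\sqrt r\,\|\Delta_K\|_2}{\gmin}\,\varepsilon .
\end{equation}
Moreover, $\alpha$ may be replaced in~\eqref{eq:ref-op} by $1$ for all $K$ and $d$.
\end{theorem}

We make two observations about the constants. First, the sharpened bounds can be compared
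directly. Since $\beta_0\le\beta_2$, the projection bound is at most the reformulation bound
whenever $\tau_v\le\tau_w$. This supports the preference for projection expressed
in~\cite{Koike}, although it orders only the bounds and not the actual errors. The original
constants do not give this ordering, because $\beta_1>\beta_2$ for small $\varepsilon$.

Second, the coefficient $1$ of the last term in~\eqref{eq:pert} cannot be lowered. In the scalar
case $D=0$, $\wt D=t>0$, $R=\wt R=1$, $\Gamma=\gamma$, the error is $t/(t^2+\gamma)$ and the
bound is $t/\gamma$. Their ratio tends to $1$ as $t\to0$. We do not claim that the bounds in the
theorems are optimal.

\subsection{Comparison with the Original Proof}\label{sec:error:compare}

Two facts shorten the proof. The first is that $D$ enters the augmented system only through its
skew-symmetric part, so the inverse of that system has a bound independent of the data. The
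second is that the paradigms differ only in the choice~\eqref{eq:Yt}, after which each row of
the data matrix depends on a single reduced snapshot. Table~\ref{tab:compare} lists the steps
that these facts replace.

\begin{table}[htbp]
\centering
\caption{Ingredients of the two proofs.}\label{tab:compare}
\vspace{2mm}
\begin{tabular}{p{0.2\textwidth}p{0.42\textwidth}p{0.28\textwidth}}
\toprule
\textbf{Step} & \textbf{Proof in~\cite{Koike}} & \textbf{Present proof}\\
\midrule
LS perturbation & Wedin's theorem and estimates of two pseudoinverse norms
  & Difference of two linear systems\\
$E_D$, projection & Data matrix with $n+n^2+m+1$ columns; spectral norms of block-diagonal
  matrices and of Kronecker and Hadamard products & One vector identity\\
$E_D$, reformulation & A separate estimate for Kronecker products of matrices
  & The same identity\\
$E_R$, $\wt R$, final bound & Derived once for each family & Derived once\\
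Singular values & Weyl's inequality, cited & Weyl's inequality, proved\\
\bottomrule
\end{tabular}
\end{table}

The present argument also supplies the case $K=d$ with its stated constant. The form of Wedin's
theorem quoted in~\cite{Koike} gives $\alpha=1$ for square matrices, but it is applied there to
matrices of size $(K+d)\times d$. That argument, as written, therefore yields $\sqrt2$ even when
$K=d$. Lemma~\ref{lem:pert} yields $1$ in all dimensions.

\section{Conclusion}\label{sec:conclusion}

Both operator error theorems for Streaming OpInf follow from one linear system and one estimate
on the reduced snapshots. The argument keeps the original hypotheses and improves the original
constants. It uses the streaming SVD only through the three norm bounds in~\eqref{eq:three}
below, so it applies unchanged to any other compression scheme that satisfies them. Rounding
errors in the recursive solvers lie outside both the original theorems and this work.

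\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Proof of Operator Error Bounds}\label{app:proof}

We prove Lemma~\ref{lem:pert} first and then the two theorems together. We use the inequalities
$\|AB\|_F\le\|A\|_2\|B\|_F$ and $\|AB\|_F\le\|A\|_F\|B\|_2$ without comment.

\subsection{General Operator Perturbation Bound}

\begin{proof}[Proof of Lemma~\ref{lem:pert}]
Put $\lambda=\sqrt{\gmin}$. The normal equations $D^\top(R-DO)=\Gamma O$ give
\begin{equation*}
  MZ=\begin{bmatrix}R\\0\end{bmatrix},\qquad\text{where}\qquad
  M=\begin{bmatrix}\lambda I&D\\-D^\top&\Gamma/\lambda\end{bmatrix},\qquad
  Z=\begin{bmatrix}(R-DO)/\lambda\\O\end{bmatrix}.
\end{equation*}
For a vector $z=(a,b)$, the terms containing $D$ cancel in $z^\top Mz$, so
\begin{equation*}
  \|z\|_2\|Mz\|_2\ge z^\top Mz=\lambda\|a\|_2^2+b^\top\Gamma b/\lambda\ge\lambda\|z\|_2^2 .
\end{equation*}
Thus $M$ is invertible and $\|M^{-1}\|_2\le1/\lambda$. The same reasoning applies to the
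perturbed system, with matrices $\wt M$ and $\wt Z$, and gives
$\|\wt Z\|_F\le\|\wt R\|_F/\lambda$. Subtracting the two systems, we obtain
\begin{equation*}
  M(\wt Z-Z)=\begin{bmatrix}E_R\\0\end{bmatrix}-(\wt M-M)\wt Z .
\end{equation*}
The matrix $\wt M-M$ sends $(a,b)$ to $(E_Db,-E_D^\top a)$, so its spectral norm is at most
$\|E_D\|_2$. Hence
\begin{equation*}
  \|\wt O-O\|_F\le\|\wt Z-Z\|_F
  \le\frac1\lambda\Bigl(\|E_R\|_F+\|E_D\|_2\frac{\|\wt R\|_F}{\lambda}\Bigr).\qedhere
\end{equation*}
\end{proof}

\subsection{Operator Error Bounds for Both Paradigms}

\begin{proof}[Proof of Theorems~\ref{thm:proj} and~\ref{thm:ref}]
Set $(\delta,e)=(\sigma_1\tau_v,\,0)$ for projection and
$(\delta,e)=(\sigma_1\tau_w+\sqrt r\,\varepsilon,\,\varepsilon)$ for reformulation.

\paragraph{Bounding the reduced snapshots}
In both cases,
\begin{equation}\label{eq:three}
  \|Y\|_2\le\sigma_1,\qquad \|\wt Y\|_2\le\sigma_1+e,\qquad \|Y-\wt Y\|_F\le\delta .
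\end{equation}
For projection, this is immediate from $Y=V_r^\top X$ and $\wt Y=\wt V_r^\top X$. For
reformulation, it follows from $\|\wt Y\|_2=\wt\sigma_1$, the splitting
\begin{equation*}
  Y-\wt Y=\Sigma_r(W_r-\wt W_r)^\top+(\Sigma_r-\wt\Sigma_r)\wt W_r^\top,
\end{equation*}
and Weyl's inequality $|\sigma_j-\wt\sigma_j|\le\varepsilon$ for $j\le r$. We recall the
standard proof of the latter. The span of the first $j$ columns of $W_r$ contains a unit vector
$z$ orthogonal to the first $j-1$ columns of $\wt W_r$. Then
$\sigma_j\le\|Xz\|_2\le\|\wt Xz\|_2+\varepsilon\le\wt\sigma_j+\varepsilon$, and the roles of $X$
and $\wt X$ can be exchanged.

\paragraph{Bounding the perturbations $E_D$ and $E_R$}
Corresponding columns $y$ and $\wt y$ of $Y$ and $\wt Y$ have norms at most $\sigma_1$ and
$\sigma_1+e$. Therefore
\begin{equation*}
  \|y\otimes y-\wt y\otimes\wt y\|_2
  =\|y\otimes(y-\wt y)+(y-\wt y)\otimes\wt y\|_2
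  \le(2\sigma_1+e)\|y-\wt y\|_2 .
\end{equation*}
The input and constant entries cancel in $E_D$, so row $i$ of $E_D$ has norm at most
$L\|y_{k_i}-\wt y_{k_i}\|_2$, where $L=\sqrt{1+(2\sigma_1+e)^2}$. Summing squares over the rows
gives the first bound below. The other two follow from the definition of the right-hand side
in~\eqref{eq:DR} and from $\|\wt Y\|_F\le\sqrt r\,\|\wt Y\|_2$:
\begin{equation}\label{eq:data}
  \|E_D\|_2\le\|E_D\|_F\le L\delta,\qquad
  \|E_R\|_F\le\|\Delta_K\|_2\,\delta,\qquad
  \|\wt R\|_F\le\|\Delta_K\|_2\sqrt r\,(\sigma_1+e).
\end{equation}

\paragraph{Completing the proof}
Inserting~\eqref{eq:data} into Lemma~\ref{lem:pert} gives
\begin{equation}\label{eq:common}
  \|O-\wt O\|_F\le\frac{\|\Delta_K\|_2\,\delta}{\sqrt{\gmin}}
  \Bigl(1+\frac{\beta}{\sqrt{\gmin}}\Bigr),\qquad \beta=\sqrt r\,(\sigma_1+e)L .
\end{equation}
For reformulation, $\beta=\beta_2$. Writing out $\delta$ in~\eqref{eq:data}
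and~\eqref{eq:common} gives exactly~\eqref{eq:ref-data} and~\eqref{eq:ref-op}, with $1$ in place
of $\alpha$. For projection, $\beta=\beta_0$ and $L\delta=\beta_0\tau_v/\sqrt r$, where
\begin{equation*}
  \frac{\beta_0}{\sqrt r}=\bigl(\sigma_1^2+4\sigma_1^4\bigr)^{1/2}
  \le\frac{\beta_1}{\sqrt{\min\{n,K\}}} .
\end{equation*}
This gives~\eqref{eq:proj-data}, and~\eqref{eq:proj-op} with $\beta_0$ in place of
$\alpha\beta_1$. Since $\alpha\ge1$ and $r\le\min\{n,K\}$, both theorems follow.
\end{proof}

\end{document}
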